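\documentclass[aps,onecolumn,nofootinbib]{revtex4}

\usepackage{amsmath,amsthm,amsfonts,amssymb,times,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\idn{\mathbbm{1}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A short proof of concentration of measure for quantum states\\ with a fixed expectation value}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
M\"uller, Gross and Eisert proved a concentration inequality for Lipschitz functions on the manifold of
unit vectors in $\C^n$ that give a fixed expectation value to an observable. We give a short proof based on
one observation: deleting the amplitudes of the lowest and the highest level maps this manifold onto a convex
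body. Apart from calculus and elementary probability, the argument needs only the Brunn--Minkowski inequality.
It applies to $n\geq 3$ and every expectation value strictly between the extreme eigenvalues, with a rate
that depends on the spectrum. Under the original hypotheses it improves the exponent and replaces the
dimension-dependent prefactor by $256$. As by-products, we recover the accompanying estimate of the median
and bound the tails of all Lipschitz functions by those of two coordinate functions.
\end{abstract}

\maketitle

\section{Introduction}

According to L\'evy's Lemma, a Lipschitz function of a random unit vector in high dimension is nearly
constant. M\"uller, Gross and Eisert~\cite{MGE} asked what remains of this \emph{concentration of measure}
once the expectation value of an observable $H=H^\dagger$ on $\C^n$ is prescribed, so that the vector is
drawn from
\[
   M_E:=\left\{\psi\in\C^n \,\,|\,\, \|\psi\|=1,\ \langle\psi|H|\psi\rangle=E\right\}.
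\]
Their main result, Theorem~1 of Ref.~\cite{MGE}, is a concentration inequality on $M_E$ under conditions on
$E$ and the spectrum. Our contribution is a short proof of that theorem, with all of its constants, by way
of a stronger inequality. There are two reasons to look for one.

\subsection{Motivation 1: A simpler argument}

The proof in Ref.~\cite{MGE}, which is the only earlier one we know of, transfers concentration to $M_E$ from
a solid ellipsoid around it. Since $M_E$ has codimension two, the transfer is delicate. It uses the Crofton
formula, Gromov's observable diameter and separation distance, the isoperimetric inequality on the sphere,
moment estimates on ellipsoids, and a comparison of mean and median.

Here we project $M_E$ instead of thickening it. After two suitable amplitudes are deleted, $M_E$ becomes a
convex body of full dimension, and none of the tools just listed is required.

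The arguments that we run on this body have well-known ancestors. The use of midpoints is taken from the proof
by Arias-de-Reyna, Ball and Villa~\cite{ABV} of the Gromov--Milman theorem~\cite{GM} on uniformly convex bodies.
Representing the volume of a polytope by independent exponential variables is due to Barvinok and
Hartigan~\cite{BH}. Barvinok and Rudelson~\cite{BR} combined this representation with log-concavity, and their
work is the closest to our Lemma~\ref{LemTail}. We also use special cases of inequalities of
Berwald~\cite{Berwald} and Fradelizi~\cite{Fradelizi}, the second with a weaker constant. Both are proved in place.

\subsection{Motivation 2: Statistical mechanics}

If $H$ is a Hamiltonian, $M_E$ is the \emph{mean energy ensemble}. Its typical occupation numbers are
described by reciprocals of affine functions of the energy~\cite{Wootters,Fine,MGE}, and at low energies a
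macroscopic weight can condense on the ground state~\cite{Fine,WWB}. One would like a concentration
inequality stated directly in terms of these occupation numbers. Teufel, Tumulka and Vogel~\cite{TTV} proved
such an inequality for a different family of ensembles, the GAP measures, where the rate is set by the largest
eigenvalue of the density matrix. Theorem~\ref{ThmMain} below has the same form.

\section{Main Results and Overview}
\label{SecResults}

Throughout, $n\geq 3$, the eigenvalues of $H$ are $E_1\leq\ldots\leq E_n$, and $E_1<E<E_n$. We write $\psi_k$
for the coordinates of $\psi$ in a corresponding orthonormal eigenbasis, and $p_k:=|\psi_k|^2$. As in
Ref.~\cite{MGE}, $\mu$ is the normalized $(2n-2)$-dimensional Hausdorff measure on $M_E$, and Lipschitz
constants refer to the Euclidean norm of $\C^n$. A median of $f$ with respect to $\mu$ is denoted by $\bar f$.

On the interval of those $x$ for which all denominators are positive, the function
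\[
   g(x):=\sum_{k=1}^n\frac{E_k-E}{1+x(E_k-E)}
\]
decreases strictly from $+\infty$ to $-\infty$. Let $\beta$ be its zero, and define the weights
\begin{equation}
   q_k:=\frac 1 n\cdot\frac 1{1+\beta(E_k-E)}>0.
   \label{eqWeights}
\end{equation}
We have $\sum_k q_k(E_k-E)=g(\beta)/n=0$ and $\sum_k q_k=1-\beta g(\beta)/n=1$. Thus $q$ is a probability
distribution with mean energy $E$, and $1/q_k$ is an affine function of $E_k$.

\begin{theorem}[Concentration of measure]
\label{ThmMain}
Let $n\geq 3$ and $E_1<E<E_n$. For every $\lambda$-Lipschitz function $f:M_E\to\R$ and all $t\geq 0$,
\[
   \mu\left\{|f-\bar f|>\lambda t\right\}\leq 256\,\exp\left(-\frac{t^2}{4(q_1+q_n)}\right).
\]
\end{theorem}

The main theorem of Ref.~\cite{MGE} is phrased in terms of shifted energies. It is inequality~(\ref{eqMGE})
in the following statement.

\begin{corollary}[The theorem of M\"uller, Gross and Eisert]
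\label{CorMGE}
Let $E_A:=\frac 1 n\sum_k E_k$, and suppose that $E_1<E\leq E_A-\pi(E_n-E_1)/\sqrt{2(n-1)}$. Choose a shift
$E'_k:=E_k+s$, $E':=E+s$ such that $E'_1>0$ and
\[
   E'=\left(1+\frac 1 n\right)\left(1+\frac\varepsilon{\sqrt n}\right)E'_H
   \quad\mbox{with }\varepsilon>0,\qquad E'_H:=\Big(\frac 1 n\sum_k \frac 1{E'_k}\Big)^{-1}.
\]
With $E'_Q:=\big(\frac 1 n\sum_k {E'_k}^{-2}\big)^{-1/2}$, put
\[
   c:=\frac{3E'_1}{32E'},\qquad
   a:=3040\,\frac{{E'_n}^2}{{E'}^2}\left(1-\frac{{E'}^2}{\varepsilon^2{E'_Q}^2}\right)^{-1},
\]
and assume $a>0$. Then, for every $\lambda$-Lipschitz function $f:M_E\to\R$ and all $t\geq 0$,
\begin{equation}
   \mu\left\{|f-\bar f|>\lambda t\right\}\leq 256\,e^{-\frac 4 3 cnt^2},
   \label{eqBetter}
\end{equation}
and in particular
\begin{equation}
   \mu\left\{|f-\bar f|>\lambda t\right\}\leq a\,n^{\frac 3 2}\,e^{-cn\left(t-\frac 1{4n}\right)^2+2\varepsilon\sqrt n}.
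   \label{eqMGE}
\end{equation}
\end{corollary}

\begin{example}
Let $H={\rm diag}(1,2,3)\otimes\idn$ and $E=\frac 3 2$. Then $\beta=6/(1+2\sqrt 7)$ and
$q_1+q_n=(2+\sqrt 7)/(2n)$, so that
\[
   \mu\left\{|f-\bar f|>\lambda t\right\}\leq 256\,e^{-nt^2/10}
\]
for every multiple $n$ of $3$. The bound obtained for this example in Ref.~\cite{MGE} is
$30830\,n^{3/2}e^{-\frac 3{64}n(t-\frac 1{4n})^2+4\sqrt n}$, for $n\geq 8193$.
\end{example}

The same lemmas also locate the median.

\begin{theorem}[Estimation of the median]
\label{ThmMedian}
Under the assumptions of Corollary~\ref{CorMGE}, let
$N:=\{z\in\C^n\,|\,\sum_k E'_k|z_k|^2\leq E'(1+\frac 1{2n})\}$, and let $\EE_N$ be the average with respect to
volume on $N$. Every $\lambda_N$-Lipschitz function $f:N\to\R$ satisfies
\[
   \left|\bar f-\EE_N f\right|\leq 6\lambda_N\left[\frac{E'}{E'_1}
   \left(\frac\varepsilon{\sqrt n}+\frac{\ln(2an^{3/2})}{2n}\right)\right]^{\frac 1 2}.
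\]
\end{theorem}

This implies Theorem~2 of Ref.~\cite{MGE}, which has $15$ in place of $6$ and an additional term
$3\lambda_N/(8n)$. The formula for typical reduced density matrices is deduced there from Theorems~1 and~2,
and we do not repeat that deduction.

Section~\ref{SecProof} contains the complete proof of Theorem~\ref{ThmMain} and Corollary~\ref{CorMGE}.
It does not depend on Sections~\ref{SecStatMech}, \ref{SecInvitation} or~\ref{SecByproducts}.

\section{Implications for Statistical Mechanics}
\label{SecStatMech}

Theorem~\ref{ThmMain} is informative when $q_1$ and $q_n$ are small. It says nothing when one of them is of
order one, as in the condensed phases studied in Refs.~\cite{Fine,WWB}. Some such restriction is necessary:
Ref.~\cite{MGE} shows that concentration exponential in $n$ fails for non-interacting spins.

In this connection, Section~III of Ref.~\cite{MGE} conjectures informally that coordinate functions are the
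least concentrated of all $1$-Lipschitz functions. A variant of our argument confirms this up to constant
factors, and shows that the two extreme levels suffice.

\begin{proposition}[Coordinate functions]
\label{PropCoord}
Let $n\geq 3$ and $E_1<E<E_n$. For every $\lambda$-Lipschitz function $f:M_E\to\R$ and all $t\geq 0$,
\[
   \mu\left\{|f-\bar f|>\lambda t\right\}\leq 64\max_{k\in\{1,n\}}\mu\left\{|{\rm Re}\,\psi_k|\geq t/4\right\}^2.
\]
\end{proposition}

The proof is given in Section~\ref{SecByproducts}.

\section{Invitation: a single ellipsoid}
\label{SecInvitation}

The Brunn--Minkowski inequality~\cite{Gardner} states that, for compact sets $S,T\subset\R^d$ and $0<\tau<1$,
\begin{equation}
   \vol\big((1-\tau)S+\tau T\big)\geq\vol(S)^{1-\tau}\vol(T)^\tau.
   \label{eqBM}
\end{equation}
To see how it produces concentration, we recall the argument of Ref.~\cite{ABV}. Let $N\subset\C^n$ be a solid
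ellipsoid centered at $0$, with largest semi-axis $R$ and normalized volume $\mu_N$. Let $S,T\subset N$ be
compact sets at distance at least $t$. By the parallelogram law for the norm with unit ball $N$, all
midpoints between $S$ and $T$ lie in $(1-t^2/(4R^2))^{1/2}N$. Hence~(\ref{eqBM}) gives
\begin{equation}
   \mu_N(S)\,\mu_N(T)\leq\left(1-\frac{t^2}{4R^2}\right)^{2n}\leq e^{-nt^2/(2R^2)}.
   \label{eqEllipsoid}
\end{equation}

The unit sphere of $\C^n$ is not convex, but deleting one complex coordinate maps it onto a ball, and its
uniform measure onto the uniform measure of that ball. This is a version of Archimedes' hat-box theorem. On
$M_E$ there are two constraints, so we delete two coordinates. If these belong to the lowest and the highest
level, the image is an intersection of two convex quadrics, and midpoints are available again.

\section{Proof of main theorem}
\label{SecProof}

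We use the Brunn--Minkowski inequality~(\ref{eqBM}) and its immediate consequence: if compact sets $S_y$
satisfy $(1-\tau)S_y+\tau S_{y'}\subset S_{(1-\tau)y+\tau y'}$, then $y\mapsto\vol(S_y)$ is log-concave.

Define vectors in $\R^2$ by
\[
   v_k:=\frac{(E_n-E_k,\ E_k-E_1)}{E_n-E_1},\qquad b:=\frac{(E_n-E,\ E-E_1)}{E_n-E_1}.
\]
The $v_k$ have non-negative entries, $b$ has positive entries, $v_1=(1,0)$, and $v_n=(0,1)$. The two
constraints defining $M_E$ are equivalent to $\sum_k p_kv_k=b$, that is, to
\begin{equation}
   (p_1,p_n)=b-\sum_{k=2}^{n-1}p_kv_k.
   \label{eqSolve}
\end{equation}
Reading inequalities in $\R^2$ componentwise, put
\[
   P_y:=\Big\{(p_2,\ldots,p_{n-1})\in[0,\infty)^{n-2}\,\Big|\,\sum_{k=2}^{n-1}p_kv_k\leq y\Big\},\qquad
   K:=\Big\{(z_2,\ldots,z_{n-1})\in\C^{n-2}\,\Big|\,\sum_{k=2}^{n-1}|z_k|^2v_k\leq b\Big\}.
\]
By~(\ref{eqSolve}), the projection $\Pi\psi:=(\psi_2,\ldots,\psi_{n-1})$ maps $M_E$ onto $K$. Because
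$v_k\geq 0$, \emph{the body $K$ is convex}.

Let $\nu$ be the following probability measure on $M_E$: draw $(p_2,\ldots,p_{n-1})$ uniformly from the
polytope $P_b$, determine $p_1$ and $p_n$ from~(\ref{eqSolve}), and set $\psi_k=\sqrt{p_k}\,e^{i\theta_k}$
with independent uniform phases. The area element of $\C$ is $\frac 1 2\,dp_k\,d\theta_k$, so \emph{under
$\nu$ the point $\Pi\psi$ is uniformly distributed in $K$}.

The first lemma reduces concentration under $\nu$ to a statement about the two deleted coordinates.

\begin{lemma}[Midpoints]
\label{LemMid}
If $X,Y\subset M_E$ are compact sets at distance at least $t$, then
\[
   \sqrt{\nu(X)\nu(Y)}\leq\nu\left\{p_1+p_n\geq t^2/4\right\}.
\]
\end{lemma}
\begin{proof}
For $x\in X$ and $y\in Y$, the point $z:=\frac 1 2(\Pi x+\Pi y)$ lies in $K$ by convexity, and
$\|z\|^2\leq\|\frac{x+y}2\|^2=1-\frac 1 4\|x-y\|^2\leq 1-t^2/4$. Therefore, by~(\ref{eqBM}),
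\[
   \sqrt{\nu(X)\nu(Y)}\leq\frac{\sqrt{\vol(\Pi X)\vol(\Pi Y)}}{\vol(K)}
   \leq\frac{\vol\{z\in K\,|\,\|z\|^2\leq 1-t^2/4\}}{\vol(K)}.
\]
Since $\|\Pi\psi\|^2=1-p_1-p_n$, the right-hand side is the claimed probability.
\end{proof}

Next we show that these two coordinates are small.

\begin{lemma}[The deleted coordinates]
\label{LemTail}
For all $u\geq 0$, we have $\nu\{p_1+p_n\geq u\}\leq 32\,e^{-u/(q_1+q_n)}$.
\end{lemma}
\begin{proof}
The function $Z(y):=\vol(P_y)$ is log-concave on $\R^2$ by~(\ref{eqBM}). Let $\xi_1,\ldots,\xi_n$ be
independent exponential random variables with means $q_1,\ldots,q_n$, and let $W:=\sum_k\xi_kv_k$. Then
$\EE W=\sum_kq_kv_k=b$. Since $1/q_k$ is affine in $E_k$, the linear function $\ell(y):=y_1/q_1+y_2/q_n$
satisfies $\ell(v_k)=1/q_k$ for all $k$. So the joint density of the $\xi_k$ is $e^{-\ell(W)}/\prod_kq_k$.
Replacing the variables $(\xi_1,\xi_n)$ by $W$ and integrating out the others, we find that $W$ has the
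log-concave density
\begin{equation}
   \rho(y)=\frac{e^{-\ell(y)}Z(y)}{\prod_kq_k}.
   \label{eqRho}
\end{equation}
On the open positive quadrant, which contains $W$ almost surely, $\rho$ is positive and $\rho^{-1/2}$ is
convex. Log-concavity and Jensen's inequality give, for every $y\in\R^2$,
\begin{equation}
   4=\int_{\R^2}\rho\Big(\frac{y+w}2\Big)\,dw\geq\sqrt{\rho(y)}\int_{\R^2}\sqrt{\rho(w)}\,dw
   =\sqrt{\rho(y)}\;\EE\big[\rho(W)^{-1/2}\big]\geq\sqrt{\frac{\rho(y)}{\rho(b)}}.
   \label{eqCentroid}
\end{equation}
For $k\in\{1,n\}$ and $w\geq 0$, eq.~(\ref{eqSolve}) shows that the event $p_k\geq w$ is the subset
$P_{b-wv_k}$ of $P_b$. Hence
\[
   \nu\{p_k\geq w\}=\frac{Z(b-wv_k)}{Z(b)}=e^{-w/q_k}\,\frac{\rho(b-wv_k)}{\rho(b)}\leq 16\,e^{-w/q_k}.
\]
If $p_1+p_n\geq u$, then $p_k\geq uq_k/(q_1+q_n)$ for $k=1$ or $k=n$. The union bound finishes the proof.
\end{proof}

It remains to pass from $\nu$ to the Hausdorff measure.

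\begin{lemma}[Comparison of the measures]
\label{LemCompare}
We have $d\mu=\sigma\,d\nu/\EE_\nu\sigma$, where $\sigma:=\big(\sum_kp_k(E_k-E)^2\big)^{1/2}$. Moreover,
$\mu(X)^2\leq 2\nu(X)$ for all Borel sets $X\subset M_E$.
\end{lemma}
\begin{proof}
States with a vanishing coordinate are $\nu$-null. They are also $\mu$-null, since they lie in finitely many
spheres of dimension $2n-3$. Where no $\psi_k$ vanishes, the functions
\[
   \|\psi\|^2,\quad\langle\psi|H|\psi\rangle,\quad p_2,\ldots,p_{n-1},\quad\theta_1,\ldots,\theta_n
\]
are coordinates on $\C^n$ in which Lebesgue measure has constant density. The first two have gradients $2\psi$
and $2H\psi$. On $M_E$, these span a parallelogram of area $4(\|H\psi\|^2-E^2)^{1/2}=4\sigma>0$. By change of
variables (the smooth coarea formula), the surface element of $M_E$ is thus a constant times
$\sigma\,dp_2\cdots dp_{n-1}\,d\theta_1\cdots d\theta_n$. This is the first claim.

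As the square root of a non-negative affine function, $\sigma$ is concave on $P_b$. By~(\ref{eqBM}),
$G(u):=\nu\{\sigma\geq u\}$ is log-concave. Together with $G(0)=1$, this gives $G(u+w)\leq G(u)G(w)$ for
$u,w\geq 0$, and so
\[
   \EE_\nu\sigma^2=2\int_0^\infty uG(u)\,du=2\int_0^\infty\!\!\int_0^\infty G(u+w)\,du\,dw\leq 2(\EE_\nu\sigma)^2.
\]
By Cauchy--Schwarz, $\mu(X)^2\leq\nu(X)\,\EE_\nu\sigma^2/(\EE_\nu\sigma)^2\leq 2\nu(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
We may assume $\lambda>0$. The compact sets $X:=\{f\geq\bar f+\lambda t\}$ and $Y:=\{f\leq\bar f\}$ are at
distance at least $t$, and $\mu(Y)\geq\frac 1 2$. Lemmas~\ref{LemCompare}, \ref{LemMid} and~\ref{LemTail},
in this order, give
\[
   \tfrac 1 2\mu(X)\leq\mu(X)\mu(Y)\leq 2\sqrt{\nu(X)\nu(Y)}\leq 2\nu\{p_1+p_n\geq t^2/4\}
   \leq 64\,e^{-t^2/(4(q_1+q_n))}.
\]
Add the same bound for $-f$.
\end{proof}

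\begin{proof}[Proof of Corollary~\ref{CorMGE}]
The assumption on $E$ forces $E<E_n$ and $\pi<\sqrt{2(n-1)}$, so Theorem~\ref{ThmMain} applies. Put
$\beta':=1/E'>0$. Then $1+\beta'(E_k-E)=E'_k/E'>0$, so $\beta'$ lies in the domain of $g$, and
\[
   1-\frac{\beta'g(\beta')}n=\frac 1 n\sum_k\frac{E'}{E'_k}=\frac{E'}{E'_H}>1.
\]
Thus $g(\beta')<0\leq n(E_A-E)=g(0)$, which means $0\leq\beta<\beta'$. By~(\ref{eqWeights}),
\begin{equation}
   q_n\leq q_1\leq\frac 1 n\cdot\frac 1{1+\beta'(E_1-E)}=\frac{E'}{nE'_1}.
   \label{eqCompareShift}
\end{equation}
Hence $1/(4(q_1+q_n))\geq nE'_1/(8E')=\frac 4 3cn$, and~(\ref{eqBetter}) follows. Since $a>0$ and $E'_n>E'$,
we have $a\geq 3040$. For $t\geq\frac 1{4n}$, the right-hand side of~(\ref{eqMGE}) therefore exceeds that
of~(\ref{eqBetter}). For $0\leq t<\frac 1{4n}$ it exceeds $3040/e>1$, because $c<1$.
\end{proof}

\section{Coordinate functions and the median}
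\label{SecByproducts}

We now prove the two by-products.

\begin{proof}[Proof of Proposition~\ref{PropCoord}]
By Lemma~\ref{LemCompare}, under $\mu$ the point $z=\Pi\psi$ has a density on $K$ proportional to $\sigma$.
The two constraints give
\[
   \sigma^2=(E_n-E)(E-E_1)-\sum_{k=2}^{n-1}(E_n-E_k)(E_k-E_1)|z_k|^2.
\]
This is concave in $z$, so the density is log-concave. By the Pr\'ekopa--Leindler inequality~\cite{Gardner},
(\ref{eqBM}) holds for every measure with a log-concave density. The proof of Lemma~\ref{LemMid} therefore
applies to $\mu$ as well. With $X$ and $Y$ as in the proof of Theorem~\ref{ThmMain}, for $f$ and for $-f$, we get
\[
   \mu\{|f-\bar f|>\lambda t\}\leq 4\,\mu\{p_1+p_n\geq t^2/4\}^2.
\]
If $p_1+p_n\geq t^2/4$, one of the four real and imaginary parts of $\psi_1$ and $\psi_n$ has modulus at
least $t/4$. Real and imaginary parts have the same distribution, so the union bound gives the claim.
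\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMedian}]
We may assume $\lambda_N=1$. Put $r_k:=E'/(nE'_k)$ and $L:=\varepsilon\sqrt n+\frac 1 2\ln(2an^{3/2})\geq 4$.
The claim is $|\bar f-\EE_Nf|\leq 6\sqrt{r_1L}$. Note that $N=\{z\,|\,\sum_k|z_k|^2/r_k\leq n+\frac 1 2\}$,
while $\sum_kp_k/r_k=n$ on $M_E$.

We first compare the volumes of $K$ and $N$. In the notation of Lemma~\ref{LemTail}, $W_1+W_2=\sum_k\xi_k$ has
mean $1$. By Markov's inequality, $W$ lies in a triangle of area $2$ with probability at least $\frac 1 2$.
So $\sup\rho\geq\frac 1 4$, and $\rho(b)\geq\frac 1{64}$ by~(\ref{eqCentroid}). As $\ell(b)=n$,
eq.~(\ref{eqRho}) yields
\[
   \vol(K)=\pi^{n-2}Z(b)\geq\frac{\pi^{n-2}e^n}{64}\prod_kq_k.
\]
Let $\eta:=E'/E'_H-1$, so that $0<n\eta\leq 1+2\varepsilon\sqrt n$. We have $\sum_kr_k=1+\eta$ and
$\sum_kr_k(E_k-E)=-\eta E'$. Since $\beta\geq 0$,
\[
   \sum_k\ln\frac{r_k}{q_k}\leq\sum_k\Big(\frac{r_k}{q_k}-1\Big)=n\eta(1-\beta E')\leq n\eta,
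\]
and consequently
\[
   \vol(N)=\frac{\pi^n(n+\frac 1 2)^n}{n!}\prod_kr_k\leq\pi^ne^{n+\frac 3 2+2\varepsilon\sqrt n}\prod_kq_k.
\]

Now let $X:=\{\psi\in M_E\,|\,f(\psi)\geq\bar f,\ p_1+p_n\leq 14r_1\}$. By Lemmas~\ref{LemTail}
and~\ref{LemCompare} and by~(\ref{eqCompareShift}), $\nu(X)\geq\frac 1 8-32e^{-7}\geq\frac 1{16}$. The compact set
\[
   S:=\left\{z\in\C^n\,\,|\,\,\Pi z\in\Pi X,\ |z_1|^2\leq r_1/4,\ |z_n|^2\leq r_n/4\right\}
\]
is contained in $N$, and each of its points is within $\sqrt{14r_1}+\sqrt{r_1/2}<5\sqrt{r_1}$ of $X$. The volume
estimates, together with $r_1r_n\geq r_n^2\geq 3040/(an^2)$, give
\[
   \varphi:=\mu_N(S)\geq 2^{-14}r_1r_n\,e^{-\frac 3 2-2\varepsilon\sqrt n},\qquad
   \frac e\varphi\leq 66\,an^2e^{2\varepsilon\sqrt n}\leq e^{3L}.
\]
Let $D(z)$ be the distance from $z$ to $S$. Inequality~(\ref{eqEllipsoid}) with $R^2=(n+\frac 1 2)r_1$ shows that
$\mu_N\{D^2\geq u\}\leq\min\{1,\varphi^{-1}e^{-u/(3r_1)}\}$. Integrating over $u$, we obtain
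$\EE_ND^2\leq 3r_1\ln(e/\varphi)\leq 9r_1L$. On $N$ we have $f\geq\bar f-5\sqrt{r_1}-D$, and therefore
\[
   \EE_Nf\geq\bar f-5\sqrt{r_1}-3\sqrt{r_1L}\geq\bar f-6\sqrt{r_1L}.
\]
The same argument for $-f$ gives the upper bound.
\end{proof}

\section{Conclusions}

Once its two extreme amplitudes are deleted, the mean energy ensemble is a convex body. The concentration
theorem of Ref.~\cite{MGE} then follows from three short applications of the Brunn--Minkowski inequality: to
midpoints in this body, to the polytopes $P_y$, and to the level sets of the energy uncertainty $\sigma$.

Convexity came from the fact that every eigenvalue is a convex combination of two of them. For several
commuting observables, the joint spectrum need not lie in a simplex spanned by some of its own points, and
that case is not covered by the present argument.

\begin{thebibliography}{99}

\bibitem{MGE} M.~P.~M\"uller, D.~Gross, and J.~Eisert, \emph{Concentration of measure for quantum states with a
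fixed expectation value}, Commun.\ Math.\ Phys.\ \textbf{303}, 785 (2011); arXiv:1003.4982.

\bibitem{ABV} J.~Arias-de-Reyna, K.~Ball, and R.~Villa, \emph{Concentration of the distance in finite
dimensional normed spaces}, Mathematika \textbf{45}, 245 (1998).

\bibitem{GM} M.~Gromov and V.~D.~Milman, \emph{Generalization of the spherical isoperimetric inequality to
uniformly convex Banach spaces}, Compositio Math.\ \textbf{62}, 263 (1987).

\bibitem{BH} A.~Barvinok and J.~Hartigan, \emph{Maximum entropy Gaussian approximation for the number of
integer points and volumes of polytopes}, arXiv:0903.5223.

\bibitem{BR} A.~Barvinok and M.~Rudelson, \emph{A quick estimate for the volume of a polyhedron},
arXiv:2112.06322.

\bibitem{Berwald} L.~Berwald, \emph{Verallgemeinerung eines Mittelwertsatzes von J.~Favard f\"ur positive
konkave Funktionen}, Acta Math.\ \textbf{79}, 17 (1947).

\bibitem{Fradelizi} M.~Fradelizi, \emph{Sections of convex bodies through their centroid}, Arch.\ Math.\
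\textbf{69}, 515 (1997).

\bibitem{Wootters} W.~K.~Wootters, \emph{Random quantum states}, Found.\ Phys.\ \textbf{20}, 1365 (1990).

\bibitem{Fine} B.~V.~Fine, \emph{Typical state of an isolated quantum system with fixed energy and
unrestricted participation of eigenstates}, Phys.\ Rev.\ E \textbf{80}, 051130 (2009).

\bibitem{WWB} C.~D.~White, M.~Winer, and N.~Bernstein, \emph{Eigenstate condensation in quantum systems with
finite-dimensional Hilbert spaces}, arXiv:2601.18869.

\bibitem{TTV} S.~Teufel, R.~Tumulka, and C.~Vogel, \emph{Canonical typicality for other ensembles than
micro-canonical}, arXiv:2307.15624.

\bibitem{Gardner} R.~J.~Gardner, \emph{The Brunn--Minkowski inequality}, Bull.\ Amer.\ Math.\ Soc.\
\textbf{39}, 355 (2002).

\end{thebibliography}

\end{document}
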